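# Repeated Sandwich Approximation: Tight Bounds for Separable Convex Programming with a Black-Box Solver

Claude

*Autonomous unpublished manuscript*

Sandwich approximation turns a separable convex program into one linear program, with error $O(k^{-2})$ if $k$ segments are used per variable. This article determines how much can be gained by solving several such programs in succession. We consider deterministic methods that know the objective but reach the constraints only through a solver, which returns some optimal primal-dual pair. Errors are taken in the worst case over the number of variables and relative to $\sum_j D_jT_j$, where $T_j$ is the range of variable $j$ and $D_j$ is the increase in slope of its cost. For a fixed number $r$ of linear programs, the best possible error is $\Theta(k^{-2r}(\log k)^{2r-2})$. For fixed $k$ it is $\Theta(r^{-(k-1/2)})$. If neither is restricted, a total of $\Theta(\log^2(1/\varepsilon))$ segments per variable is necessary and sufficient for error $\varepsilon$.

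## 1. INTRODUCTION

A classical way to minimize a sum of univariate convex functions over a polytope is to make every term piecewise linear. The result is a linear program with one column for each segment, so the number of segments measures the cost of the approach. Burkard, Hamacher, and Rote [4] proved that their sandwich algorithm approximates a convex function by $k$ segments with error at most $9DT/8k^2$, where $T$ is the length of the interval and $D$ is the increase in slope. They applied this to separable convex programs. Rote [15] extended the analysis to further partition rules. For the approximation of a single function the order $k^{-2}$ is optimal.

For optimization, however, the approximation has to be accurate only near the optimum, as is pointed out in [4]. One may therefore solve a coarse program, adapt the approximation to its solution, and repeat. Methods of this kind were developed by Meyer [12], Kao and Meyer [10], and Thakur [16]. Hochbaum and Shanthikumar [8] need only logarithmically many linear programs, with a number of segments per variable that grows with the dimension and with the subdeterminants of the constraint matrix. Chubanov [5] gives a polynomial algorithm for arbitrary linear constraints that uses linear programming as an oracle. Dong et al. [6] obtain nearly optimal bounds for a different resource, the number of subgradient evaluations.

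Lower bounds are known for methods that pass only linear objectives to the solver, such as that of Frank and Wolfe [7]; see Jaggi [9] and Lan [11]. For nonsmooth convex objectives, Lan shows that the error after $r$ calls can be of order $r^{-1/2}$. These bounds rest on the solver returning a vertex of a simplex, which is no longer the case when the objective has breakpoints. We know of no published lower bound for a sequence of piecewise-linear separable programs.

In this article we prove such bounds and show that they are tight. They concern deterministic methods that see the constraints only through the solver, and guarantees that hold for every number of variables. Let $E(r,k)$ be the best relative error attainable with $r$ programs of $k$ segments per variable. Let $N(\varepsilon)$ be the number of segments per variable, summed over all programs, that is needed for relative error $\varepsilon$. The result of [4] gives $E(1,k)=O(k^{-2})$ and $N(\varepsilon)=O(\varepsilon^{-1/2})$. We shall prove

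$$E(r,k)=\Theta\!\left(k^{-2r}(\log k)^{2r-2}\right)\qquad (r\text{ fixed},\ k\to\infty),$$

$$N(\varepsilon)=\Theta\!\left(\log^2(1/\varepsilon)\right)\qquad(\varepsilon\to0),$$

$$E(r,k)=\Theta\!\left(r^{-(k-1/2)}\right)\qquad (k\text{ fixed},\ r\to\infty).$$

Thus the first program gains a factor of order $k^2$, but every further one gains only $(k/\log k)^2$. The first two lower bounds hold already for the objective $\sum x_j^2$. The third holds for terms with only $k+1$ linear pieces.

Section 2 fixes the model and derives the first two upper bounds from the sandwich theorem. Section 3 contains the main construction, a resisting oracle in the sense of Nemirovski and Yudin [13], and the first two lower bounds. Section 4 treats fixed $k$. The last section discusses the limits of the model.

## 2. REPEATED SANDWICH APPROXIMATION

### 2.1. Preliminaries

We consider the program

$$\text{minimize } f(x)=\sum_{j=1}^n h_j(x_j)\quad\text{subject to } x\in P,$$

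where $P$ is a nonempty polytope in the box $\prod_j[a_j,b_j]$. Each $h_j$ is convex and continuous on $[a_j,b_j]$, with finite one-sided derivatives at the endpoints. Put

$$T_j=b_j-a_j,\qquad D_j=h_j^-(b_j)-h_j^+(a_j),\qquad S=\sum_jD_jT_j.$$

Affine terms need no approximation, so we assume $D_jT_j>0$. The *relative error* of $x\in P$ is $(f(x)-\min_Pf)/S$.

A *call* consists of convex piecewise-linear functions $g_1,\dots,g_n$ on $\mathbb R$. Its *size* is their total number of segments. The solver answers with a point $y\in P$ and a vector $q$ such that

$$q_j\in\partial g_j(y_j)\ \text{ for all } j,\qquad \langle q,x-y\rangle\ge0\ \text{ for all }x\in P.\tag{1}$$

These are the optimality conditions for minimizing $\sum g_j(x_j)$ over $P$, and $q$ is read off from the dual solution. If several pairs satisfy (1), the solver may return any of them.

A *method* is a deterministic procedure that makes calls and then outputs a point of $P$. It knows the box and the functions $h_j$ completely and has unlimited computing power, but it learns about $P$ only from the answers. Its error is the supremum of the relative error over all $n$, all instances, and all admissible answers.

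We define $E(r,k)$ as the infimum of the errors of methods that make at most $r$ calls, with at most $k$ segments in each $g_j$. We define $N(\varepsilon)$ as the least integer $N$ such that some method with error at most $\varepsilon$ always has total size at most $nN$. Here the segments may be distributed adaptively among the calls and among the variables.

We omit the index $j$ when only one variable is considered. An *interpolant* of $h$ joins finitely many points of its graph, including the two endpoints, by chords, and is extended affinely outside $[a,b]$. Theorem 2.3 of [4] states that

$$\text{for every } m\ge1 \text{ some interpolant with at most } m \text{ segments has error at most } \frac{9DT}{8m^2}.\tag{2}$$

### 2.2. Refinement Around the Last Solution

In this subsection we assume that the $h_j$ are continuously differentiable. This can be arranged, without increasing $D_j$, by an arbitrarily small uniform perturbation. Put

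$$h^*(q)=\max_{a\le z\le b}\,(qz-h(z)),\qquad \gamma(y,q)=h(y)+h^*(q)-yq\ge0.$$

By (1), every answer $(y,q)$ satisfies $f(y)-\min_Pf\le\sum_j\gamma_j(y_j,q_j)$. For $z\in[a,b]$ we also have

$$\gamma(y,q)+(z-y)(h'(z)-q)=\gamma(y,h'(z))+\gamma(z,q)\ge0.\tag{3}$$

Let $g$ be an interpolant, $y'\in[a,b]$, and $q'\in\partial g(y')$. Then there is a chord, over an interval $I$, such that

$$(y',q')\in I\times h'(I)\quad\text{and}\quad\gamma(y',q')\le\max_I\,(g-h).\tag{4}$$

This is immediate if $q'$ is the slope of a chord over $y'$. Otherwise $y'$ is a breakpoint, and $q'$ lies between $h'(y')$ and the slope of an adjacent chord. Then (4) follows from the convexity of $\gamma(y',\cdot)$.

LEMMA 2.1: Let $y\in[a,b]$ and $q\in[h'(a),h'(b)]$. Let $L\ge1$ and $m\ge2$ be integers, and put $\delta=9/8m^2$. There is an interpolant $g$ with at most $(4L+3)m$ segments such that, for all $y'\in[a,b]$ and $q'\in\partial g(y')$,

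$$\gamma(y',q')\le\delta\,\big[(y'-y)(q'-q)+5\gamma(y,q)\big]+2^{1-L}DT.$$

PROOF: Cut $[a,b]$ at those of the points $y$ and $y\pm2^{-i}T$ $(1\le i\le L)$ that it contains. For each of the values $q$ and $q\pm2^{-i}D$ $(1\le i\le L)$ that $h'$ attains, cut also at one point where it is attained. This gives at most $4L+3$ intervals. Apply (2) to each of them. Let $I$ be the interval that contains the chord given by (4).

Suppose first that $I$ lies within $2^{-L}T$ of $y$, or that $h'(I)$ lies within $2^{-L}D$ of $q$. Then both $\gamma(y',q')$ and $|(y'-y)(q'-q)|$ are at most $2^{-L}DT$, and the claim follows.

Otherwise $I\subset y\pm[\ell,2\ell]$ and $h'(I)\subset q\pm[\ell',2\ell']$ for some signs and some $\ell,\ell'>0$. By (2) and (4), $\gamma(y',q')\le\delta\ell\ell'$. If the signs agree, then $(y'-y)(q'-q)\ge\ell\ell'$. If they differ, this product is at least $-4\ell\ell'$, while (3) with $z\in I$ gives $\gamma(y,q)\ge\ell\ell'$. In both cases the bracket is at least $\ell\ell'$. ∎

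Let $m\ge4$ and $k\ge(4L+3)m$. For the first call we use (2) with $k$ segments. For each later call we apply Lemma 2.1 to the preceding answer. Let $R_t$ be the value of $\sum_j\gamma_j$ at the $t$th answer.

Any two answers satisfy $\langle y'-y,q'-q\rangle\le0$ by (1). Summing the lemma over $j$ therefore gives $R_{t+1}\le5\delta R_t+2^{1-L}S$. Since $5\delta\le1/2$, we obtain

$$\frac{R_r}{S}\le\frac{9}{8k^2}\left(\frac{45}{8m^2}\right)^{r-1}+2^{2-L}.\tag{5}$$

For fixed $r$ and large $k$, take $L=\lceil2r\log_2k\rceil$ and $m=\lfloor k/(4L+3)\rfloor$. For given $\varepsilon<1$, take instead $m=4$, $r=L=\lceil\log_2(1/\varepsilon)\rceil+3$, and $k=16L+12$; then the right side of (5) is less than $\varepsilon$. These two choices prove the following bounds.

THEOREM 2.2: For fixed $r$ we have $E(r,k)=O(k^{-2r}(\log k)^{2r-2})$. Moreover, $N(\varepsilon)=O(\log^2(1/\varepsilon))$.

## 3. LOWER BOUNDS

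### 3.1. An Adversary

The adversary builds the polytope while it answers. It moves a hidden point by a small step in each round, so that the method cannot aim its breakpoints at the coordinates of this point. It then adds a perturbation that keeps every coordinate of the solution within one linear piece of the current call. The perturbation costs nothing in the linear program, but it will be costly for $f$.

In round $t$ the adversary constructs vectors $\xi^t,\zeta^t\in\mathbb R^n$ and chooses a number $\tau_t\in[0,1]$. Put $c^0=0$ and

$$c^t=\xi^1+\dots+\xi^t,\qquad v^t=c^t+\tau_t\zeta^t.$$

If the method stops after $r$ calls, let

$$P_0=\operatorname{conv}\{v^1,\dots,v^r\},\qquad P_1=\operatorname{conv}\{v^1,\dots,v^r,c^r\}.$$

After seeing the $t$th call $(g_j)$, the adversary selects the following data, which we specify in each application:

- a set $J\subset\{1,\dots,n\}$ of *active* coordinates;
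- a family of *test sets* $A\subset J$, one of which is $J$;
- a symmetric probability distribution $\mu$ with finitely many atoms in $[-1,1]$;
- disjoint open *windows* $I=(\alpha_I,\beta_I)\subset[-1,1]$, each containing exactly one atom $u_I$.

Let $K\ge2$ bound the numbers of rounds, test sets, atoms, and windows, and let every call have size at most $Kn$. The number $K$ is fixed before $n$. Every term written $o(n)$ below is at most $K^Cn^{3/4}$ in absolute value, with an absolute constant $C$.

We need a rounding lemma, whose proof is postponed to the end of this section.

LEMMA 3.1: Let $\mathcal A$ be a nonempty family of subsets of $J$, and let at most $3K$ vectors in $\mathbb R^n$ be given. There is a vector $\xi$ that is orthogonal to them, vanishes outside $J$, and has all $|\xi_j|$ bounded by the largest atom of $\mu$, such that for every $A\in\mathcal A$ and every atom $u$,

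$$\#\{j\in A:\xi_j=u\}=\mu(u)|A|+O\!\left(\Big(K+\sqrt{\ln(2Kn|\mathcal A|)}\Big)\,n^{2/3}\right).$$

For nonnegative weights $\lambda=(\lambda_1,\dots,\lambda_t)$ with sum one, put $\bar z=\sum_{s<t}\lambda_sv^s+\lambda_tc^{t-1}$. Let $F_I(\lambda)$ be the set of $j\in J$ for which $g_j$ has no breakpoint strictly between $\bar z_j+\lambda_t\alpha_I$ and $\bar z_j+\lambda_t\beta_I$. Because the windows are disjoint,

$$\sum_I|J\setminus F_I(\lambda)|\le\text{the total number of breakpoints of the } g_j,\ j\in J.\tag{6}$$

The set $F_I(\lambda)$ is determined by the signs of at most $2Kn$ affine functions of $\lambda$. Hence each window gives rise to at most $(4Kn+1)^K$ different sets. None of them depends on $\xi^t$. Round $t$ now has four steps.

*Step 1.* Obtain $\xi^t$ from Lemma 3.1, orthogonal to $q^s,\xi^s,\zeta^s$ for all $s<t$. The family $\mathcal A$ consists of the test sets and all the sets $F_I(\lambda)$. The error in the lemma is then $o(n)$.

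*Step 2.* Minimize $\sum g_j$ over $\operatorname{conv}\{v^1,\dots,v^{t-1},c^t\}$, and let $(z,q^t)$ satisfy (1) for this polytope. Write $z=\bar z+\lambda_t\xi^t$ with suitable weights $\lambda$. For these weights put

$$n_I=|F_I(\lambda)|,\qquad H_I=\{j\in F_I(\lambda):\xi^t_j=u_I\}.$$

*Step 3.* Let $\zeta^t$ be a vertex of the polytope of all $\zeta$ with the following properties:

- $\zeta$ vanishes outside $\bigcup_IH_I$, and $\alpha_I\le u_I+\zeta_j\le\beta_I$ for $j\in H_I$;
- $\zeta$ is orthogonal to $q^s$ and $\xi^s$ for $s\le t$, and to $\zeta^s$ for $s<t$;
- $\sum_{j\in H_I\cap A}\zeta_j=0$ for every window $I$ and every test set $A$.

This polytope contains $0$, so it has a vertex.

*Step 4.* Choose $\tau_t$, and answer with $y^t=z+\lambda_t\tau_t\zeta^t$ and $q^t$.

Call $j\in J$ *exceptional* in round $t$ if $\xi^t_j$ is not an atom, or if $j\in H_I$ and $u_I+\zeta^t_j$ is not an endpoint of $I$. There are $o(n)$ exceptional coordinates, by Step 1 and because Step 3 imposes at most $K^2+3K$ equations on the coordinates in $\bigcup_I H_I$. Step 1 also gives

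$$|H_I|=\mu(u_I)\,n_I+o(n).\tag{7}$$

Since $\zeta^t$ sums to zero on $H_I$, the numbers of $j\in H_I$ for which $u_I+\zeta_j^t$ equals $\beta_I$ and $\alpha_I$ are, respectively,

$$\frac{u_I-\alpha_I}{\beta_I-\alpha_I}|H_I|+o(n)\qquad\text{and}\qquad\frac{\beta_I-u_I}{\beta_I-\alpha_I}|H_I|+o(n).\tag{8}$$

LEMMA 3.2: All answers are admissible for both $P_0$ and $P_1$. If these polytopes lie in the box, the method has relative error at least $(\min_{P_0}f-\min_{P_1}f)/S$ on $P_1$.

PROOF: We have $y^t=\sum_{s\le t}\lambda_sv^s\in P_0$. Suppose that $y_j^t\ne z_j$. Then $\lambda_t>0$ and $j\in H_I$ for some $I$. The function $g_j$ is affine on $[\bar z_j+\lambda_t\alpha_I,\bar z_j+\lambda_t\beta_I]$. This interval contains $y^t_j$ and has $z_j$ in its interior. Thus $q_j^t$ is the slope of $g_j$ there, and $q^t_j\in\partial g_j(y^t_j)$.

The vector $q^t$ is orthogonal to $y^t-z$, to $c^r-c^t$, and to $v^s-c^t$ for all $s\ge t$. Hence the inequality in (1), known from Step 2 for $v^1,\dots,v^{t-1},c^t$, holds for all of $P_1$.

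The same run can therefore occur for both polytopes. The output must lie in $P_0$, which gives the error bound. ∎

The lemma applies equally after any initial part of the run. In particular, the method must respect its limits on the number and size of calls throughout the construction.

### 3.2. The Sum of Squares

Let $h_j(x)=x^2$ on $[-1,1]$, so that $S=8n$. Let $1/\rho$ be an upper bound on the number of calls. All coordinates are active, and $J$ is the only test set.

LEMMA 3.3: Suppose that the $t$th call has size at most $k_tn$, where $k_t$ is an integer. If

$$0<U_t<\rho^2\qquad\text{and}\qquad0<V_t\le\frac{U_t\ln^2(\rho^2/U_t)}{32k_t^2},\tag{9}$$

then the adversary can achieve $\|\xi^t\|^2=U_tn+o(n)$ and $\|\tau_t\zeta^t\|^2=V_tn+o(n)$, with all atoms and windows in $[-\rho,\rho]$.

PROOF: Put $\ell=\ln(\rho^2/U_t)/2k_t$. Use the $2k_t$ windows $\pm(\rho e^{-i\ell},\rho e^{-(i-1)\ell})$, $1\le i\le k_t$, with atoms $\pm u_i$, where $u_i=\rho e^{-(i-1/2)\ell}$. Give each of $\pm u_i$ the mass $U_t/(2k_tu_i^2)$. Since $u_i^2\ge U_t$, these masses sum to at most one. Put the remaining mass at $0$. The variance of $\mu$ is $U_t$, which gives the first assertion.

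For every window,

$$(u_I-\alpha_I)(\beta_I-u_I)=u_I^2\,(2\cosh(\ell/2)-2)\ge u_I^2\ell^2/4.$$

By (6), $\sum_In_I\ge k_tn$. Now (7) and (8) give

$$\|\zeta^t\|^2=\sum_I\mu(u_I)n_I(u_I-\alpha_I)(\beta_I-u_I)+o(n)\ge\frac{U_t\ell^2}{8}\,n-o(n).$$

As $U_t\ell^2/8$ is the upper bound for $V_t$ in (9), a suitable $\tau_t$ exists. ∎

With these choices all $c^t$ and $v^t$ lie in the box. A point of $P_0$ has the form $x=\sum_tw_tv^t$, with $w_t\ge0$ and $\sum w_t=1$. Put $W_t=w_t+\dots+w_r$. The vectors $\xi^t,\zeta^t$ are mutually orthogonal, so uniformly in $w$,

$$f(x)=nQ(w)+o(n),\qquad Q(w)=\sum_{t=1}^r\big(U_tW_t^2+V_tw_t^2\big).$$

Define positive weights backwards by

$$V_{t-1}w_{t-1}=V_tw_t+U_tW_t\qquad(t=r,\dots,2),\tag{10}$$

and normalize them to have sum one. For these weights, $\partial Q/\partial w_t=2\big(\sum_{s\le t}U_sW_s+V_tw_t\big)$ does not depend on $t$. They therefore minimize the convex function $Q$ over the simplex.

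Replacing $v^r$ by $c^r$ in the corresponding point $x$ gives a point of $P_1$ and removes the term $V_rw_r^2$. By Lemma 3.2,

$$\text{the relative error is at least } \tfrac18V_rw_r^2-o(1).\tag{11}$$

First let $r$ be fixed and $k$ large. We may assume that exactly $r$ calls are made. Take $\rho=1/r$ and $k_t=k$. Start with $U_1=\rho^2/e$, let $V_t$ be the largest value permitted by (9), and put $U_{t+1}=V_t$.

Then $V_1=\Theta(k^{-2})$. For $t\ge2$, induction gives $\ln(\rho^2/U_t)=\Theta(\log k)$ and $V_t/V_{t-1}=\Theta(k^{-2}\log^2k)$. In particular $V_t\le V_{t-1}=U_t$ for large $k$. Thus (10) yields $w_{t-1}\le2W_t$, so $W_{t-1}\le3W_t$ and $w_r\ge3^{1-r}$. Combining (11) with Theorem 2.2, we arrive at our first main result.

THEOREM 3.4: For every fixed $r\ge1$, as $k\to\infty$,

$$E(r,k)=\Theta\!\left(\frac{(\log k)^{2r-2}}{k^{2r}}\right).$$

The lower bound holds for $f(x)=\sum x_j^2$ on $[-1,1]^n$ with $n$ sufficiently large, even if $k$ bounds only the average number of segments per variable in each call.

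Next let the total size be at most $nN$. Let $k_t$ be the size of the $t$th call divided by $n$ and rounded up. Every call has size at least $n$, so $r\le N$, $k_t\le N$, and $\sum k_t\le2N$. This time the step is adapted to the size of the call:

$$\rho=\frac1N,\qquad X=\frac{e^{-2\sqrt N}}{N^3},\qquad U_t=\frac{Xk_t}{\sqrt N},\qquad V_t=\frac{X\sqrt N}{8k_t}.$$

Since $\ln(\rho^2/U_t)\ge2\sqrt N$, condition (9) holds. Put $d_t=V_tw_t/X$ and $W_{r+1}=0$. The definition of $W_t$ and the recursion (10) become

$$W_t=W_{t+1}+\frac{8k_t}{\sqrt N}\,d_t,\qquad d_{t-1}=d_t+\frac{k_t}{\sqrt N}\,W_t.$$

Hence $W_t$ and $d_{t-1}$ are both at most $e^{9k_t/\sqrt N}\max(d_t,W_{t+1})$. It follows that $1=W_1\le e^{18\sqrt N}d_r$. Using $N\le e^{\sqrt N}$, we find

$$\tfrac18V_rw_r^2=\frac{Xk_rd_r^2}{\sqrt N}\ge N^{-7/2}e^{-38\sqrt N}\ge e^{-42\sqrt N}.$$

Together with (11) and Theorem 2.2, this settles the total size.

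THEOREM 3.5: Every method of total size at most $nN$ has relative error at least $e^{-43\sqrt N}$ for $f(x)=\sum x_j^2$ on some polytope in $[-1,1]^n$, provided that $n$ is sufficiently large. Consequently,

$$N(\varepsilon)=\Theta\!\left(\log^2(1/\varepsilon)\right).$$

We still owe the proof of the rounding lemma. Its last step is the vertex argument familiar from Beck and Fiala [1].

PROOF (of Lemma 3.1): Divide $J$ into at most $\lceil n^{1/3}\rceil$ blocks of at most $\lceil n^{2/3}\rceil$ elements. Draw the entries $\xi_j$, $j\in J$, independently from $\mu$. Put $\Lambda=\ln(2Kn|\mathcal A|)$. For a block $B$, a set $A\in\mathcal A$, and an atom $u$, Hoeffding's inequality shows that

$$\big|\#\{j\in A\cap B:\xi_j=u\}-\mu(u)|A\cap B|\big|\le\sqrt{|B|\Lambda}$$

fails with probability at most $2e^{-2\Lambda}$. There are at most $Kn|\mathcal A|$ such inequalities, so some outcome satisfies all of them. Since $\mu$ is symmetric, they remain true if a block is multiplied by $-1$.

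Now multiply each block by a factor in $[-1,1]$. Orthogonality to the given vectors imposes at most $3K$ homogeneous linear equations on the factors. At a vertex of the resulting polytope, all but $3K$ factors are $\pm1$. The total error in each count is at most $\lceil n^{1/3}\rceil\sqrt{\lceil n^{2/3}\rceil\Lambda}+3K\lceil n^{2/3}\rceil$. ∎

## 4. A FIXED NUMBER OF SEGMENTS

### 4.1. A Hard Function with $k+1$ Pieces

Given $r,k\ge1$, put

$$M=100kr,\qquad m=\lfloor k/2\rfloor,\qquad L_i=M^{1-i},\qquad\Delta=M^{-(k-1/2)}.$$

Let $\chi=1$ for odd $k$ and $\chi=0$ for even $k$. Every term of the objective is

$$h(x)=\sum_{i=1}^mL_i\,(|x|-10L_{i+1})^++\chi L_{m+1}|x|,\qquad-2\le x\le2.\tag{12}$$

This function has $k+1$ pieces, and $S\le9n$. We assume that exactly $r$ calls are made and apply Section 3.1 with $\tau_t=1$.

There are $k$ windows. The *outer* windows are $\pm I_i$ for $1\le i\le m$, where $I_i=(L_{i+1},L_i)$ has the atom $u_i=2L_{i+1}$. For even $k$ we change the last of them to $I_m=(0,L_m)$, with $u_m=M^{-3/2}L_m$. For odd $k$ we add the window $I_0=(-L_{m+1},L_{m+1})$, with atom $0$.

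Each of $\pm u_i$ receives the mass $\Delta/(4u_iL_i)$, and the remaining mass is at $0$. For even $k$ this gives $\mu(\pm u_m)=1/4$. All other nonzero atoms are called *rare*. Their masses are $M^{2i-k-1/2}/8$ with $2i<k$, and they sum to at most $M^{-3/2}$. No atom exceeds $2/M$, so all $c^t$ and $v^t$ lie in the box.

We say that $j$ *jumps at level $i$* in round $t$ if $j\in H_{\pm I_i}$ and $\xi^t_j+\zeta^t_j=\pm L_i$. Define vectors $\sigma^t$ as follows. For even $k$, put $\sigma^t_j=\pm1$ if $\xi^t_j=\pm u_m$. For odd $k$, put $\sigma^t_j=\pm1$ if $j\in H_{I_0}$ and $\zeta^t_j=\pm L_{m+1}$. All other entries are zero. Let $Z^t=\sigma^1+\dots+\sigma^t$.

Initially all coordinates are active. Coordinate $j$ becomes permanently inactive after round $t$ if it is exceptional, receives a rare atom, jumps, or has $|Z^t_j|>\sqrt M-1$. In particular $|Z_j^t|\le\sqrt M$ always. The test sets in round $t$ are $J$ and the sets $\{j\in J:\sigma^s_j=1\}$ and $\{j\in J:\sigma^s_j=-1\}$ for $s<t$. Steps 1 and 3 then give

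$$\langle\sigma^s,\xi^t\rangle=o(n),\qquad\langle\sigma^s,\zeta^t\rangle=0,\qquad\langle\sigma^s,\sigma^t\rangle=o(n)\qquad(s<t).\tag{13}$$

*Most coordinates stay active.* By Step 1, (7), and (8), rare atoms and jumps remove at most $2rM^{-3/2}n+o(n)$ coordinates. By (13), $\|Z^r\|^2\le rn+o(n)$. As $\sqrt M-1\ge0.9\sqrt M$, the condition on $Z^t$ removes at most $n/81+o(n)$ coordinates. Hence $|J|\ge n/2$ in every round when $n$ is large.

Let $N_t$ be the sum of the $n_I$ over the outer windows in round $t$. Let $N_t^0=n_{I_0}$ for odd $k$, and $N_t^0=0$ for even $k$. Each $g_j$ has at most $k-1$ breakpoints, so (6) gives

$$N_t+N_t^0\ge n/2,\qquad N_t\le kn.\tag{14}$$

*The hidden point is cheap.* Consider a coordinate that is never exceptional. Until it receives a rare atom, $c_j^t$ equals $0$ for odd $k$ and $u_mZ_j^t$ for even $k$. So $|c_j^t|\le L_{m+1}$ and $h(c^t_j)=0$.

From the moment it receives a rare atom $\pm u_i$, the value $c_j^t$ stays fixed and $|c^t_j|\le3L_{i+1}$. The first $i$ terms of (12) vanish there, and the others have total slope at most $2L_{i+1}$. Thus $h(c_j^r)\le6L_{i+1}^2$. At most $rn\Delta/(4L_iL_{i+1})+o(n)$ coordinates receive $\pm u_i$. Summing over $i\le k/2$, we obtain

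$$f(c^r)\le\frac k2\cdot\frac{3r}{2M}\,\Delta n+o(n)=0.0075\,\Delta n+o(n).\tag{15}$$

*Every point of $P_0$ is expensive.* Let $x=\sum w_tv^t\in P_0$. Suppose that $j$ jumps at level $i$ in round $t$. For $s<t$ we have $|v_j^s|\le L_{m+1}$: this entry lies in $\{0,\pm L_{m+1}\}$ for odd $k$, and in $\{c_j^{s-1},c_j^s\}$ for even $k$. For $s>t$ we have $|v_j^s|=|c_j^t|\le3L_{i+1}$. Finally, $v^t_j=c_j^{t-1}\pm L_i$.

Hence $|x_j|\ge w_tL_i-3L_{i+1}$, and the $i$th term of $h(x_j)$ is at least $L_i^2(w_t-13/M)^+$. By (7) and (8), at least $n_I\Delta/(8L_i^2)-o(n)$ coordinates jump through the window $I=\pm I_i$ in a given round. No coordinate jumps twice. Since $13kr/M=0.13$, the sum over $i$ in (12) contributes to $f(x)$ at least

$$\frac\Delta8\Big(\sum_tw_tN_t-0.13\,n\Big)-o(n).\tag{16}$$

For odd $k$ we also use the last term of (12). If $\sigma_j^s\ne0$, then $\xi_j^t=0$ and $\zeta_j^t=L_{m+1}\sigma_j^t$ for all $t\le s$. Together with (13), (7), and $\mu(0)\ge1/2$, this shows

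$$\langle Z^r,v^t\rangle=L_{m+1}\|\sigma^t\|^2+o(n)\ge\tfrac12L_{m+1}N_t^0-o(n).$$

Because $L_{m+1}^2/\sqrt M=\Delta$, it follows that

$$L_{m+1}\sum_j|x_j|\ge\frac{L_{m+1}}{\sqrt M}\langle Z^r,x\rangle\ge\frac\Delta2\sum_tw_tN_t^0-o(n).\tag{17}$$

For either parity, (14), (16), and (17) give $f(x)\ge0.046\,\Delta n-o(n)$. Comparing with (15) and applying Lemma 3.2, we conclude that

$$E(r,k)\ge\Delta/250.\tag{18}$$

### 4.2. A Method with the Same Exponent

As in Nesterov [14] and Lan [11], we smooth the objective first. We use the log-Laplace transform that underlies the entropic barrier of Bubeck and Eldan [3].

Extend $h$ affinely to $\mathbb R$ with its end slopes $s_-<s_+$. For $\eta>0$ put

$$\psi(p)=\eta\ln\int_{\mathbb R}e^{(py-h(y))/\eta}\,dy\qquad(s_-<p<s_+),$$

and let $\varphi$ be the convex conjugate of $\psi$. The function $\psi$ is smooth and strictly convex, and it tends to infinity at both ends. Hence $\varphi'$ is an increasing bijection from $\mathbb R$ onto $(s_-,s_+)$, with inverse $\psi'$.

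LEMMA 4.1: The functions $\sqrt{\eta/\varphi''}$ and $\sqrt{\eta/\psi''}$ are 1-Lipschitz. For all real $x$ and $x^*$,

$$h(x)-h(x^*)\le2\Big(\varphi(x)-\varphi\big(\tfrac{x+x^*}2\big)\Big)+2\eta\ln2.$$

PROOF: Let $X_p$ have the log-concave density $e^{(py-h(y)-\psi(p))/\eta}$. Its mean is $\psi'(p)$, its variance is $\eta\psi''(p)$, and its third central moment is $\eta^2\psi'''(p)$. By [3, Lemma 2], every centered log-concave real random variable satisfies $|\mathrm EX^3|\le2(\mathrm EX^2)^{3/2}$. Hence $|\psi'''|/(\psi'')^{3/2}\le2/\sqrt\eta$. The same quotient for $\varphi$, taken at $\psi'(p)$, has the same value. This proves the first assertion.

Let $\operatorname{Ent}$ denote differential entropy. By Gibbs' inequality, $\varphi(x)$ is the minimum of $\mathrm Eh(X)-\eta\operatorname{Ent}(X)$ over random variables with a density and with mean $x$. The minimum is attained by $X=X_{\varphi'(x)}$. The variable $(X+x^*)/2$ has entropy $\operatorname{Ent}(X)-\ln2$, so the convexity of $h$ gives

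$$\varphi\big(\tfrac{x+x^*}2\big)\le\varphi(x)-\tfrac12\big(\mathrm Eh(X)-h(x^*)\big)+\eta\ln2.$$

Finally, $\mathrm Eh(X)\ge h(x)$. ∎

The method averages both the primal and the dual answers. For current averages $x\in[a,b]$ and $p\in(s_-,s_+)$, and a weight $0<\theta<1$, define

$$\Gamma(y,q)=\frac{\varphi(x+\theta(y-x))+\psi(p+\theta(q-p))-(1-\theta)(\varphi(x)+\psi(p))}{\theta}-yq$$

for $y\in\mathbb R$ and $q\in[s_-,s_+]$. This function is convex in each variable separately. Moreover, $\Gamma(y,q)\le\varphi(y)+\psi(q)-yq$ for $s_-<q<s_+$. In particular, $\Gamma\le0$ on the curve $q=\varphi'(y)$.

LEMMA 4.2: Put $B=\theta^{k-1}DT$ and $A=2\theta(\eta+B)^2/\eta$. There is a convex function $g$, with at most $k$ segments and slopes in $[s_-,s_+]$, such that $\Gamma(y,q)\le A$ whenever $y\in[a,b]$ and $q\in\partial g(y)$.

PROOF: The graph of $\partial g$ is a staircase, which we build greedily from $y_0=a$. Let $q_i$ be the largest $q\le s_+$ with $\Gamma(y_{i-1},q)\le A$. Let $y_i$ be the largest $y\le b$ with $\Gamma(y,q_i)\le A$. Stop when $y_i=b$, and give $g$ the slope $q_i$ on $[y_{i-1},y_i]$. By separate convexity, $\Gamma\le A$ along the staircase. We must show that $b$ is reached within $k$ segments.

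Suppose that $y_k<b$. Since $\Gamma(\cdot,s_+)$ is decreasing, $q_i<s_+$ for $i\le k$. Therefore $\Gamma(y_{i-1},q_i)=\Gamma(y_i,q_i)=A$. As $\Gamma<A$ on the curve, we have $y_{i-1}<\psi'(q_i)<y_i$. Thus

$$(Y_{2i},Q_{2i})=(y_i,\varphi'(y_i)),\qquad(Y_{2i-1},Q_{2i-1})=(\psi'(q_i),q_i)$$

defines an increasing sequence of points $(Y_l,Q_l)$, $0\le l\le2k$, on the curve.

For $1\le l\le2k-1$, apply Rolle's theorem to $\Gamma$ on the horizontal or vertical step through the $l$th point. We get

$$\begin{aligned}Y_l&=x+\theta(\hat y_l-x)&&\text{for some }\hat y_l\in(Y_{l-1},Y_{l+1})&&(l\text{ odd}),\\ Q_l&=p+\theta(\hat q_l-p)&&\text{for some }\hat q_l\in(Q_{l-1},Q_{l+1})&&(l\text{ even}).\end{aligned}\tag{19}$$

Consider the nested rectangles spanned by the points with indices $l$ and $2k-l$, for $0\le l\le k-1$. By (19), passing from one rectangle to the next multiplies its width or its height by at most $\theta$. The first has area at most $DT$, and hence

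$$(Y_{k+1}-Y_{k-1})(Q_{k+1}-Q_{k-1})\le B.\tag{20}$$

Let $k$ be odd, so that the middle step is horizontal. For even $k$ the rest of the proof is the same, with $(y,\varphi)$ and $(q,\psi)$ exchanged. First,

$$A=\Gamma(Y_{k+1},Q_k)\le\int_{Y_k}^{Y_{k+1}}(\varphi'(y)-Q_k)\,dy\le B.$$

By the definition of $A$, this implies $\theta(1+B/\eta)<1/2$.

Put $\ell=Y_{k+1}-Y_{k-1}$, $s=\sqrt{\eta/\varphi''(Y_k)}$, and $\nu=\ell/s$. Lemma 4.1 gives $\varphi''(y)\ge\eta/(s+|y-Y_k|)^2$. With (20), we find

$$B\ge\ell\int_0^\ell\frac{\eta\,du}{(s+u)^2}=\frac{\eta\nu^2}{1+\nu}\ge\eta(\nu-1).$$

So $\nu\le1+B/\eta$, and $\theta\ell<s/2$. On the middle step, (19) and Lemma 4.1 now give

$$\Gamma_{yy}=\theta\varphi''\big(Y_k+\theta(y-\hat y_k)\big)\le4\theta\eta/s^2.$$

The function $\Gamma(\cdot,Q_k)$ has its minimum at $\hat y_k$, and this minimum is at most $\Gamma(Y_k,Q_k)\le0$. Taylor's formula yields $A=\Gamma(Y_{k+1},Q_k)<2\theta\eta\nu^2\le A$, a contradiction. ∎

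Let $r\ge2k$. Put $\delta=(2k/r)^{k-1/2}$ and $\eta_j=\delta D_jT_j$. The first call is linear, with slopes $p_j=\varphi_j'(a_j)$. Let $x$ be its solution and put $\omega=\langle p,x\rangle$.

For $t=1,\dots,r-1$, call the solver with the functions of Lemma 4.2 for $\theta=\theta_t=2k/(t+2k)$. With the answer $(y,q)$, replace

$$(x,p,\omega)\quad\text{by}\quad(1-\theta_t)(x,p,\omega)+\theta_t\,(y,q,\langle q,y\rangle).$$

Throughout we have $x\in P$, and $\langle p,x'\rangle\ge\omega$ for all $x'\in P$ by (1). Write $\Phi(x)=\sum_j\varphi_j(x_j)$. Let $R_t$ be the value of $\Phi(x)+\sum_j\psi_j(p_j)-\omega$ after $t$ calls. Fenchel's inequality gives $\Phi(x)-\min_P\Phi\le R_t$.

Initially $R_1=\sum_j\int_{a_j}^{x_j}(\varphi_j'-p_j)\le S$. By the definition of $\Gamma$ and Lemma 4.2,

$$R_{t+1}=(1-\theta_t)R_t+\theta_t\sum_j\Gamma_j(y_j,q_j)\le(1-\theta_t)R_t+4\theta_t\big(\delta+\theta_t^{2k-1}/\delta\big)S.$$

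Put $e_t=(R_t/S-4\delta)^+$. Since $1-\theta_t\le(1-1/(t+2k))^{2k}$, we obtain

$$(t+2k)^{2k}e_{t+1}\le(t+2k-1)^{2k}e_t+4(2k)^{2k}/\delta.$$

Summing, and using $e_1\le1$, gives $e_r\le4r(2k/r)^{2k}/\delta=8k\delta$.

Finally, apply Lemma 4.1 in each coordinate, with $x^*$ a minimizer of $f$ over $P$. Since $(x+x^*)/2\in P$, the relative error of $x$ is at most $2(8k+4)\delta+2\delta\ln2\le26k\delta$. With (18), this establishes our last result.

THEOREM 4.3: For all $k\ge1$ and $r\ge2k$,

$$\frac1{250}\left(\frac1{100kr}\right)^{k-1/2}\le E(r,k)\le26k\left(\frac{2k}r\right)^{k-1/2}.$$

The lower bound holds, for sufficiently large $n$, with identical terms $h_j$ that have $k+1$ linear pieces.

## 5. CONCLUDING REMARKS

Among deterministic methods with a black-box solver, the $O(\varepsilon^{-1/2})$ segments per variable used in [4] can be reduced to order $\log^2(1/\varepsilon)$, and no further. The sandwich algorithm itself, applied on a dyadic partition around the last primal-dual solution, attains this order. It also attains the optimal order for every fixed number of linear programs.

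The hard polytopes have at most $r+1$ vertices. Since all error terms in the construction are at most $K^Cn^{3/4}$, their dimension can be taken polynomial in $K$ and the reciprocal of the error bound. The method cannot distinguish $P_0$ from $P_1$, so the lower bounds also hold, with half the constant, for estimating the optimal value alone.

The lower bounds do not apply to algorithms that inspect the constraint matrix. They count segments, and so do not limit the size of lifted formulations with auxiliary variables, such as those of Ben-Tal and Nemirovski [2]. The adversary also relies on the method being deterministic and on its own freedom to choose among optimal solutions. We do not know whether randomization changes any of the three orders of growth.
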